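\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\HCS}{\mathrm{HCS}}

\title{Higher-order Count Sketch:\\ Recovery Analysis Through One Random Subtensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order count sketch (HCS) compresses a vector by arranging it as a tensor
of order $l$ and hashing each mode into $m$ buckets. The recovery theorem of Shi
and Anandkumar states that each entry has an unbiased estimate with variance
$O(\sum_{p=1}^l T_p^2/m^p)$, where $T_p$ is the largest norm of a subtensor of
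order $p$. We give a short proof for all orders at once. Take the subtensor
through the queried entry in which each mode is left free independently with
probability $1/m$. The second-moment matrix of the estimator's weights equals
the expected projection onto this subtensor. This identity needs checking on
only one mode, and both assertions of the theorem can be read from it. The proof
gives the constant $\binom{l}{\lceil l/2\rceil}$, which we show is best possible.
\end{abstract}

\section{Introduction}

Large datasets are often kept only as small random summaries, from which
individual entries must later be estimated. Count sketch (CS) \citep{cs} builds
such a summary by adding randomly signed entries into buckets. Higher-order count
sketch (HCS) \citep{hcs} views the data as a tensor and hashes each mode
separately. Its hash tables are much shorter, and its output is again a tensor.

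The price is that entries with common coordinates collide more often. The main
theorem of \citet[Theorem~3.1]{hcs} bounds the resulting error by the norms of
fibers, slices and larger subtensors. Their proof is elementary and works entry
by entry. It computes the mean, splits the estimator into signal and noise,
removes the covariances, and sorts the remaining terms by the coordinates they
share with the query. It is written for matrices, where there are three classes
of terms, and the extension to higher orders is asserted. At order $l$ there are
$2^l-1$ classes.

\textbf{Main contributions:} We replace each pair of hash and sign functions by
one coin. Along a single mode, the estimator always sees the queried index and
sees any other index with probability $1/m$. Because of the signs, its second
moment depends on these probabilities alone. We may therefore let it see
\emph{the whole mode} with probability $1/m$, and \emph{only the queried index}
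otherwise. After this replacement on every mode, the estimator sees a subtensor,
which is the very object in the statement of the theorem. There are no entries to
classify, and the mean comes from the same identity as the variance.

The complete proof is in Appendix~\ref{app:main} and invokes no earlier result on
sketching. Table~\ref{tab} compares it with the original. It also yields an exact
variance formula and the optimal constant.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of the recovery theorem}
\label{tab}
\smallskip
\begin{tabular}{|l l l|}
\hline
Step & \citet{hcs} & This paper\\
\hline
Orders written out & $l=2$ & all $l$\\
Hashes and signs analyzed on & all modes jointly & one mode\\
Mean and variance & two expansions & one matrix identity\\
Subtensors enter & by sorting and bounding terms & in that identity\\
\hline
\end{tabular}
\end{table}

\textbf{Related work:} The closest work is \citet[Appendix~B.1]{hcs}, which
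contains the only earlier proof of the theorem that we know. Their calculation
includes the exact variance for $l=2$, and our formula agrees with it. Products
of sign functions also appear in sketches on product domains \citep{ams},
compressed matrix multiplication \citep{cmm} and tensor sketch \citep{ts}.
\citet{fcs} compare HCS with a faster sketch for tensor contractions, and
\citet{lsh} study its asymptotic normality for use in locality-sensitive hashing.

Our ingredients are standard. The one-mode calculation is that of \citet{cs},
written as a matrix. Second moments of Kronecker products of independent vectors
are routinely computed factor by factor; see for instance
\citet[Lemma~2.1]{kr}. Reading a product of weights as the probability that a
random set contains given coordinates is familiar from random restrictions of
Boolean functions \citep[Chapter~4]{od}. What we add is the use of this reading
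to identify the HCS variance with that of a random subtensor, as made precise in
Equation~\ref{eq:main}.

\section{Preliminaries}

\textbf{Count sketch.} Write $[n]=\{1,\dots,n\}$. A random function between
finite sets is \emph{2-wise independent} if each of its values is uniform and its
values at any two distinct points are independent.

\begin{definition}[Count sketch]
Let $h:[n]\to[m]$ and $s:[n]\to\{\pm1\}$ be 2-wise independent and independent of
each other. For $u\in\R^n$ and $t\in[m]$, set
$\CS(u)_t=\sum_{a:\,h(a)=t}s(a)u_a$.
\end{definition}

\textbf{Tensor notation.} Let $d=n_1\cdots n_l$. Reshaping only renames
coordinates, so we index $\R^d$ directly by
$i=(i_1,\dots,i_l)\in[n_1]\times\dots\times[n_l]$. This treats vector-valued and
tensor-valued data together. We write $\|\cdot\|$ for the Euclidean (Frobenius)
norm and $e_i$ for a standard basis vector. Kronecker products of vectors and of
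matrices have entries
\[
(x_1\otimes\dots\otimes x_l)_i=\prod_k x_k(i_k),\qquad
(M_1\otimes\dots\otimes M_l)_{i,i'}=\prod_k M_k(i_k,i'_k).
\]
In particular, $\E\bigotimes_k M_k=\bigotimes_k\E M_k$ for independent bounded
random matrices, because each entry is a product of independent variables.

\section{Recovery from a higher-order count sketch}

\textbf{Sketch and estimator.} For $k\in[l]$, let $h_k:[n_k]\to[m_k]$ and
$s_k:[n_k]\to\{\pm1\}$ be 2-wise independent, with all $2l$ functions drawn
independently. The sketch of $u\in\R^d$ and the estimate of its entry
$j=(j_1,\dots,j_l)$ are \citep{hcs}
\begin{equation}
\label{eq:def}
\HCS(u)_{t_1,\dots,t_l}=\sum_{i:\ h_k(i_k)=t_k\ \forall k}u_i\prod_k s_k(i_k),
\qquad
\hat u_j=\HCS(u)_{h_1(j_1),\dots,h_l(j_l)}\prod_k s_k(j_k).
\end{equation}
We put $m=\min_k m_k$, which includes the case of a common sketch size $m$.

\textbf{Random subtensor.} A \emph{subtensor of order $p$} is obtained by fixing
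$l-p$ coordinates and leaving the others free. Let $T_p$ be the largest norm of
such a subtensor of $u$. Given the query $j$ and a set $R\subseteq[l]$, let $u_R$
be the subtensor through $j$ whose free modes are $R$. It consists of the entries
$u_i$ with $i_k=j_k$ for all $k\notin R$. From now on $R$ is random, and contains
each $k$ independently with probability $1/m_k$.

\begin{theorem}[\textbf{HCS recovery at every order}]
\label{thm:main}
For every $u\in\R^d$ and every index $j$, we have $\E\hat u_j=u_j$ and
\begin{equation}
\label{eq:main}
\Var(\hat u_j)\;=\;\E\|u_R\|^2-u_j^2\;\le\;\sum_{p=1}^l\binom lp\frac{T_p^2}{m^p}.
\end{equation}
In particular, with $C_l=\binom{l}{\lceil l/2\rceil}$,
\begin{equation}
\label{eq:bigO}
\Var(\hat u_j)\le C_l\sum_{p=1}^l\frac{T_p^2}{m^p}.
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Unbiasedness and
Equation~\ref{eq:bigO} make up the theorem of \citet{hcs}, who work with a fixed
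order and leave the constant unspecified. The next lemma shows that the
dependence on $l$ cannot be improved. It is proved in Appendix~\ref{app:sharp}
and is not used for the theorem.

\begin{lemma}[\textbf{Optimality of the constant}]
\label{lem:sharp}
Fix $l\ge1$. No constant smaller than $C_l$ makes Equation~\ref{eq:bigO} valid
for all inputs of order $l$ and all sketch sizes.
\end{lemma}

\textbf{Remarks.} Suppose that every $m_k$ equals $m$. For $l=1$,
Equation~\ref{eq:main} gives the usual CS variance $(\|u\|^2-u_j^2)/m$. For
$l=2$, the random subtensor is the queried entry, its row, its column or the
whole matrix.

The quantity $\|u_R\|^2-u_j^2$ lies between $0$ and $\|u\|^2-u_j^2$. It takes
these two values at $R=\emptyset$ and $R=[l]$. Since $\Pr[R=[l]]=m^{-l}$ and
$\Pr[R\ne\emptyset]\le l/m$,
\[
\frac{1}{m^l}\bigl(\|u\|^2-u_j^2\bigr)\le\Var(\hat u_j)\le
\frac{l}{m}\bigl(\|u\|^2-u_j^2\bigr).
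\]
The left side is the variance of CS with the same number $m^l$ of buckets. Any
excess over it comes from the mass on proper subtensors through $j$. This is why
HCS benefits when large entries are spread out.

\section{Conclusion and future work}

The recovery theorem for HCS follows from one identity, in which each hashed mode
is replaced by a coin that either frees the mode or fixes it. The replacement is
exact for second moments, but it does not preserve the distribution of the
estimator. It would be interesting to know whether, for hash functions with more
independence, random subtensors also give sharp bounds on higher moments.

\appendix
\section{Proofs of the theorem and the lemma}

\subsection{Analysis of the recovery error}
\label{app:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Equation~\ref{eq:def}, $\hat u_j=w^\top u$, where
$w=w_1\otimes\dots\otimes w_l$ and
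\[
w_k(a)=s_k(j_k)\,s_k(a)\,\mathbf 1[h_k(a)=h_k(j_k)],\qquad a\in[n_k].
\]
The $(a,b)$ entry of $\E\,w_kw_k^\top$ is
$\E[s_k(a)s_k(b)]\cdot\Pr[h_k(a)=h_k(b)=h_k(j_k)]$. The first factor vanishes for
$a\ne b$, so this matrix is diagonal, with $1$ at position $j_k$ and $1/m_k$ at
the other positions. It therefore equals $\E P_k$, where $P_k=I$ if $k\in R$ and
$P_k=e_{j_k}e_{j_k}^\top$ otherwise. The matrix $P=\bigotimes_kP_k$ keeps the
entries of $u_R$ and sets all others to zero. Since the modes are independent,
\[
\E\,ww^\top=\bigotimes_k\E\,w_kw_k^\top=\bigotimes_k\E P_k=\E P.
\]
We always have $e_j^\top w=1$ and $e_j^\top Pu=u_j$. Hence
\[
\E\hat u_j=e_j^\top(\E\,ww^\top)u=u_j,\qquad
\E\hat u_j^2=u^\top(\E\,ww^\top)u=\E\|u_R\|^2 .
\]
So $\Var(\hat u_j)$ is the expectation of $\|u_R\|^2-u_j^2$. This quantity is
zero when $R$ is empty. It is at most $T_p^2$ when $|R|=p\ge1$, which happens
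with probability at most $\binom lp m^{-p}$. This proves Equation~\ref{eq:main},
and $\binom lp\le C_l$ gives Equation~\ref{eq:bigO}.
\end{proof}

\subsection{Analysis of the constant}
\label{app:sharp}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sharp}}]
Let $r=\lceil l/2\rceil$, and take $m_k=m$ and $n_k=m^2+1$ for all $k$. Fix $j$.
Set $u_i=1$ if $i$ differs from $j$ in exactly $r$ coordinates, and $u_i=0$
otherwise. Then $u_j=0$ and $\|u_R\|^2=\binom{|R|}{r}m^{2r}$. Each $r$-element
subset of $[l]$ lies in $R$ with probability $m^{-r}$, so
Equation~\ref{eq:main} gives
\[
\Var(\hat u_j)=\binom lr m^{-r}m^{2r}=C_l\,m^r .
\]

Consider a nonzero subtensor of order $p$. Its fixed coordinates differ from
those of $j$ in $r-t$ places, for some $0\le t\le\min(p,r)$, and it contains
$\binom pt m^{2t}$ ones. For $p\ne r$ it follows that
\[
T_p^2/m^p\le 2^l\,m^{2\min(p,r)-p}\le 2^l\,m^{r-1}.
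\]
For $p=r$, counting all entries gives $T_r^2\le(m^2+1)^r$. Therefore
\[
\frac{\Var(\hat u_j)}{\sum_{p=1}^lT_p^2/m^p}\ \ge\
\frac{C_l}{(1+m^{-2})^r+l\,2^l/m},
\]
and the right side tends to $C_l$ as $m\to\infty$.
\end{proof}

\end{document}
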